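# Discontinuous Optimal Controls in Nonconvex Parabolic Boundary Control — Spatial Bounded Variation and Ritz–Galerkin Error Estimates under a Pointwise Condition on the Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider control problems for the heat equation with a nonlinear boundary condition, smooth data, an arbitrary compact set of control values, and no state constraints. The Hamiltonian may have several minimizers, so optimal controls may jump. We impose one pointwise condition on the data. It admits strongly convex Hamiltonians as well as classes of double-well and on/off problems. Under this condition every $L_1$-locally optimal control has, away from the initial and final time, bounded variation along the boundary and almost one time derivative in $L_1$. Moreover, the semidiscrete Ritz–Galerkin value and the true cost of the discrete optimal controls differ from the exact optimal value by $O(h^{2-\mu})$ for every $\mu>0$. This needs no second order condition, no uniqueness and no hypothesis on the switching set. If the optimal control is unique and satisfies quadratic growth in $L_1$, the discrete controls converge in $L_1$ with order $h^{1-\mu}$.

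**Key words:** Optimal control, nonlinear boundary condition, nonconvex Hamiltonian, bounded variation, Ritz–Galerkin approximation

**AMS subject classification:** 49K20, 49N60, 65K10, 65M60

## 1 Introduction

This paper deals with parabolic boundary control problems in which the control enters nonlinearly or takes its values in a nonconvex set. An optimal control may then jump where one minimizer of the Hamiltonian takes over from another. We ask how irregular the control can be, and how accurate the Ritz–Galerkin method remains.

TRÖLTZSCH [19] proved strong convergence of the approximate controls, with order $h^{1/4-\mu}$ in $L_2$, for nonlinear problems with integral state constraints. He assumes a second order sufficient condition and confines the discrete problem to a neighbourhood of the reference control. Unless the boundary condition is affine in the control, that control must also be uniformly approximable by discrete ones. He singles out this approximability as his most restrictive hypothesis, because optimal controls may jump.

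Later error analyses admit bang-bang controls in control-affine problems; see DECKELNICK and HINZE [8], BONIFACIUS, PIEPER and VEXLER [3], and CASAS, WACHSMUTH and WACHSMUTH [5]. Their rates for the controls rest on a hypothesis about the set where the switching function is small, supplemented in [5] by a second order condition. Discrete-valued controls are often obtained by rounding relaxed ones, as in HANTE and SAGER [11]. Bounded variation is usually enforced by a penalty, as in CASAS, KRUSE and KUNISCH [4].

We show that, for smooth data and without state constraints, the pointwise condition (A) below makes hypotheses on the unknown solution unnecessary for two conclusions:

- Every $L_1$-locally optimal control has bounded variation along the boundary and almost one time derivative in $L_1$, locally in $(0,T)$ and in every dimension $n\ge2$ (Theorem 1).
- The discrete optimal value and the true cost of the discrete optimal controls are accurate to order $h^{2-\mu}$. The discrete problem is not localized (Theorem 2).

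For an arbitrary bounded control our estimates give only the order $h^{1-\mu}$ for the cost. The order doubles because nearly optimal controls cannot oscillate much. Under uniqueness and quadratic growth in $L_1$ we also obtain the order $h^{1-\mu}$ for the controls in $L_1$. For one class of nonconvex problems we verify both hypotheses for almost every value of a price parameter.

Several ideas come from earlier work. MAZARI, NADIN and PRIVAT [14] derived the bang-bang property from a negative leading term in the second variation, and MAZARI and PRIVAT [15] studied Robin coefficients in elliptic equations from this point of view. FERRERI, MAZARI-FOUQUER and PRUNIER [9] treat bilinear control problems as unstable free boundary problems. For such free boundaries, nondegeneracy as a consequence of minimality appears in MONNEAU and WEISS [16].

The comparison of a minimizer with its translate, after splitting their difference by sign, is adapted from CINTI, SERRA and VALDINOCI [6]. In our setting the functional is not submodular, and the leading kernel vanishes between distinct points at equal times. The forms $B_\alpha$ of section 2 overcome both difficulties. The error representation in section 5 is of the type described by BECKER and RANNACHER [2].

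Our *model problem* (P) is to minimize

$$F(u)=\int_\Omega\phi(\xi,w(T,\xi))\,d\xi+\int_Q\psi(t,\xi,w)\,d\xi dt+\int_\Sigma\chi(t,\xi,w,u)\,dS_\xi dt\tag{1.1}$$

subject to

$$w_t=\Delta w-w\ \text{ in }Q,\qquad w(0)=w_o,\qquad \frac{\partial w}{\partial n}=b(t,\xi,w,u)\ \text{ on }\Sigma,\tag{1.2}$$

over the set $U^{ad}$ of Borel functions $u:\Sigma\to U$. The infimum is denoted by $F^*$.

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$-boundary $\Gamma$, $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\Gamma$, and $w_o\in C^1(\bar\Omega)$. The set $U\subset\mathbb R^m$ is nonempty and compact. The functions $\phi,\psi,\chi,b$ are of class $C^2$ in all variables and bounded together with their derivatives up to order two. If the states are uniformly bounded, this boundedness is obtained by a cut-off, as in [19].

For $\zeta=(t,\xi,w,p)$ we define the *Hamiltonian* and its *gap* by

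$$H(\zeta,u)=\chi(t,\xi,w,u)+p\,b(t,\xi,w,u),\qquad\gamma(\zeta,u)=H(\zeta,u)-\min_UH(\zeta,\cdot).$$

Each control $u$ has a state $w_u$ and an adjoint state $p_u$, the solution of

$$-p_t=\Delta p-p+\psi_w\ \text{ in }Q,\qquad p(T)=\phi_w,\qquad\frac{\partial p}{\partial n}=H_w\ \text{ on }\Sigma.\tag{1.3}$$

Both are bounded uniformly in $u$. We put $\zeta_u(x)=(x,w_u(x),p_u(x))$ for $x=(t,\xi)\in\Sigma$, and fix a compact set $Z$ containing all these values.

**Assumption (A).** *There is $\kappa>0$ such that, for every $\zeta\in Z$ and all $u,u'\in U$, at least one of the following inequalities holds:*

$$\gamma(\zeta,u)+\gamma(\zeta,u')\ \ge\ \kappa|u-u'|^2,\tag{A1}$$

$$\big(b(\zeta,u)-b(\zeta,u')\big)\big(H_w(\zeta,u)-H_w(\zeta,u')\big)\ \le\ -\kappa|u-u'|^2.\tag{A2}$$

Inequality (A1) is a strengthened Legendre condition. Inequality (A2) is needed only for pairs at which (A1) fails, such as two distinct minimizers. Section 7 gives criteria and examples. We assume (A) throughout sections 3 to 6.

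We use the following *notations*. The parabolic distance is $\varrho(x,x')=|t-t'|^{1/2}+|\xi-\xi'|$. The inner product of $L_2(\Sigma)$ is $\langle\cdot,\cdot\rangle$, and the norm of $H^s(\Omega)$ is $\|\cdot\|_{s,\Omega}$. Further,

$$a(y,e)=(\nabla y,\nabla e)_\Omega+(y,e)_\Omega,\qquad W(0,T)=L_2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*).$$

Let $\lambda_j\ge1$ be the eigenvalues of $\Lambda=1-\Delta_\Gamma$. For a function $f$ on $\mathbb R\times\Gamma$, let $\hat f_j(\nu)$ be the Fourier transforms in time of its eigenfunction coefficients. The space $Y^s=H^{s,s/2}(\mathbb R\times\Gamma)$ carries the norm

$$\|f\|_s^2=\sum_j\int_{\mathbb R}(\lambda_j+|\nu|)^s|\hat f_j(\nu)|^2\,d\nu .$$

Functions on $\Sigma$ are extended by zero. The letter $\mu$ stands for an arbitrarily small positive number, and generic constants $c$ may depend on it.

## 2 The state equation and its boundary operators

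Let $S(t)$ be the semigroup generated by $\Delta-1$ with homogeneous Neumann condition. Let $Lg$ solve the linear equation with zero initial value and Neumann datum $g$, let $Kg$ be its trace, and let $K^*$ be the adjoint of $K$. We use the following standard facts; see AMANN [1], LIONS and MAGENES [13, Chapter 4], and COSTABEL [7].

**(F1)** $L$ maps $Y^{1/2}$ continuously into $H^{2,1}(Q)$, and $L_2(\Sigma)$ continuously into $W(0,T)\cap L_2(0,T;H^{3/2}(\Omega))$. Moreover, $\|Lf\|_{L_2(Q)}\le c\|f\|_{-1}$.

**(F2)** On the whole time axis, $K$ and $K^*$ commute with time translations and map $Y^s$ continuously into $Y^{s+1}$ for $-1\le s\le0$.

**(F3)** Put $q_u=b(\zeta_u,u)$ and $r_u=H_w(\zeta_u,u)$. Then $w_u$ is the sum of $Lq_u$ and a function bounded in $H^{2,1}(Q)$. After reversal of time, the same holds for $p_u$ and $r_u$. For every $\beta<1$,

$$|\zeta_u(x)-\zeta_u(x')|\le c\,\varrho(x,x')^\beta.\tag{2.1}$$

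All these bounds are uniform in $u$.

**(F4)** $L$ preserves positivity. The operator $K$ is a Volterra operator whose kernel $k(t,\xi,\xi')$ is that of $S(t)$. On $L_2(\Gamma)$ this kernel has norm at most $ct^{-1/2}$.

We also need two Gaussian estimates for $0<t\le T$. The first is $k\ge ct^{-n/2}e^{-C|\xi-\xi'|^2/t}$; see GYRYA and SALOFF-COSTE [10]. The second bounds the kernel of $e^{-t\Lambda}$ from above by $Ct^{-(n-1)/2}e^{-c|\xi-\xi'|^2/t}$; see LI and YAU [12]. Hence, for a small fixed $c_0>0$,

$$k(t,\xi,\xi')\ge c\,t^{-1/2}e^{-c_0t\Lambda}(\xi,\xi').\tag{2.2}$$

For $0<\alpha\le1/2$ we define the symmetric form

$$B_\alpha(f,g)=\iint|t-s|^{-\alpha}\big(f(t),e^{-c_0|t-s|\Lambda}g(s)\big)_\Gamma\,ds\,dt.$$

Its kernel is nonnegative. Its symbol is a positive multiple of $\operatorname{Re}(c_0\lambda_j+i\nu)^{\alpha-1}$, which is comparable to $(\lambda_j+|\nu|)^{\alpha-1}$. Therefore

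$$c^{-1}\|f\|_{\alpha-1}^2\le B_\alpha(f,f)\le c\|f\|_{\alpha-1}^2.\tag{2.3}$$

Remainder terms will be measured by

$$R(f)=\|Kf\|^2_{L_2(\Sigma)}+\|K^*f\|^2_{L_2(\Sigma)}+\|Lf\|^2_{L_2(Q)}+\|(Lf)(T)\|_{0,\Omega}^2 .$$

Both $R(f)$ and $B_\alpha(f,f)$ are monotone on nonnegative functions.

**Lemma 1** *Let $f,g\in L_2(\Sigma)$ be nonnegative and $0<\alpha\le1/2$. Then*

$$\|f\|_{L_1}\le c\|f\|_{\alpha-1},\qquad R(f)+\langle f,Kf\rangle\le c\|f\|_{-1/2}^2\le c\langle f,Kf\rangle.\tag{2.4}$$

*If $f$ and $g$ vanish outside $I\times\Gamma$, where $I$ is an interval of length $\delta$, then*

$$B_\alpha(f,g)\le c\,\delta^{1/2-\alpha}\langle f,(K+K^*)g\rangle.\tag{2.5}$$

*If in addition $d:=T-\sup I\ge\delta$, then*

$$R(f)\le c(\delta/d)^{1/4}\langle f,Kf\rangle,\qquad R(f)\le c\,d^{-1/2}\|f\|_{-1}^2.\tag{2.6}$$

*The constants do not depend on $I$.*

*Proof:* Inequality (2.5) follows from (2.2). With $I=(0,T)$ and $\alpha=1/2$ it gives the last inequality in (2.4). The first one follows by testing with a smooth function equal to one on $\Sigma$. The middle one follows from (F1), (F2) and the energy inequality $\|(Lf)(T)\|^2_{0,\Omega}\le2\langle f,Kf\rangle$.

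The first three terms of $R(f)$ are bounded by

$$c\|f\|^2_{-1}\le cB_{1/4}(f,f)\le c\,\delta^{1/4}\langle f,Kf\rangle .$$

For the fourth term let $\|\varphi\|_{0,\Omega}=1$. Choose a cut-off $\eta(t)$ equal to one on $I$, supported within distance $\delta/2$ of $I$, with $|\eta'|\le c/\delta$. Then $((Lf)(T),\varphi)_\Omega=\langle f,y\rangle$ for $y(t)=\eta(t)S(T-t)\varphi|_\Gamma$. The smoothing estimates for $S$ and the multiplicative trace inequality yield

$$\|y\|_0^2\le c\,\delta d^{-1/2},\qquad\|y\|^2_{L_2(\mathbb R;H^1(\Gamma))}\le c\,\delta d^{-3/2},\qquad\|y_t\|_0^2\le c\,\delta^{-1}d^{-1/2}.$$

By interpolation, $\|y\|_1^2\le cd^{-1/2}$ and $\|y\|^2_{1/2}\le c(\delta/d)^{1/2}$. Duality and (2.4) complete the proof of (2.6). □

## 3 Consequences of near-optimality

Let $u,u'\in U^{ad}$ and $v=|u'-u|$. For $G=b,H,H_w$ we write

$$[G]=G(\zeta_u,u')-G(\zeta_u,u).$$

We also put $\gamma_u=\gamma(\zeta_u,u)$ and $\gamma_{u'}=\gamma(\zeta_u,u')$. All these functions use the state and adjoint state of $u$, and $[H]=\gamma_{u'}-\gamma_u$. For a Borel set $E\subset\Sigma$, the control $u_E$ equals $u'$ on $E$ and $u$ elsewhere.

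**Lemma 2** *With a constant independent of $u$ and $u'$,*

$$\Big|F(u')-F(u)-\int_\Sigma[H]-\langle[H_w],K[b]\rangle\Big|\le c\,R(v).\tag{3.1}$$

*Proof:* The difference $z=w_{u'}-w_u$ satisfies $z=L([b]+g)$, where $|[b]|\le cv$ and $|g|\le c|z|$ on $\Sigma$. By (F4) and Gronwall's inequality for weakly singular kernels, $\|z\|_{L_2(\Sigma)}\le c\|Kv\|_{L_2(\Sigma)}$. Since $|z|\le cLv+|Lg|$ in $\bar Q$, we obtain from (F1)

$$\|z\|^2_{L_2(\Sigma)}+\|z\|^2_{L_2(Q)}+\|z(T)\|^2_{0,\Omega}\le cR(v).$$

Expand $\phi$ and $\psi$, and test the equation for $z$ with $p_u$. This gives

$$F(u')-F(u)=\int_\Sigma\big\{H(x,w_u+z,p_u,u')-H(\zeta_u,u)-H_w(\zeta_u,u)z\big\}+O(R(v)).$$

The integrand equals $[H]+[H_w]z+O(z^2)$. Finally, $|\langle[H_w],Kg\rangle|\le c\langle K^*v,|z|\rangle\le cR(v)$. □

Let $G^0$ be the set of points $x$ at which (A1) holds for $\zeta_u(x),u(x),u'(x)$. At the remaining points (A2) holds, and we divide them into $G^+$ and $G^-$ according to the sign of $[b]$. Since $|[b]|+|[H_w]|\le cv$, there is $c_1>0$ with

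$$\pm[b]\ge c_1v,\qquad\mp[H_w]\ge c_1v\qquad\text{on }G^\pm.\tag{3.2}$$

**Definition:** An interval $I\subset(0,T)$ is *short* if $|I|\le\delta_0(T-\sup I)$. A control $u$ is *$\varepsilon$-optimal* if $F(u)\le F(u')+\varepsilon$ whenever $u'=u$ outside $I\times\Gamma$ for some short $I$.

Every control with $F(u)\le F^*+\varepsilon$ is $\varepsilon$-optimal. An $L_1$-locally optimal control is $0$-optimal once $\delta_0$ is small enough.

**Lemma 3** *Fix $\delta_0>0$ sufficiently small. If $u$ is $\varepsilon$-optimal, $I$ is short and $u'\in U^{ad}$, then*

$$\int_{I\times\Gamma}\gamma_u\le4\varepsilon,\qquad\|1_Iv\|^2_{-1/2}\le c\Big(\varepsilon+\int_{I\times\Gamma}\gamma_{u'}\Big).\tag{3.3}$$

*Proof:* First let $E=G^\pm\cap(I\times\Gamma)$ and $f=1_Ev$. By (3.2) and the positivity of $K$,

$$\langle1_E[H_w],K1_E[b]\rangle\le-c_1^2\langle f,Kf\rangle.$$

Apply Lemma 2 to $u_E$. For small $\delta_0$, (2.6) absorbs the remainder, so that

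$$\tfrac12c_1^2\langle f,Kf\rangle+\int_E\gamma_u\le\varepsilon+\int_E\gamma_{u'}.\tag{3.4}$$

Next let $E=G^0\cap(I\times\Gamma)$ and again $f=1_Ev$. Now

$$\kappa\|f\|_0^2\le\int_E(\gamma_u+\gamma_{u'}).\tag{3.5}$$

For $u_E$, the quadratic term and the remainder in (3.1) are together at most $c\langle f,Kf\rangle\le c|I|^{1/2}\|f\|_0^2$. For small $\delta_0$ this is at most half the right side of (3.5). Hence

$$\int_E\gamma_u\le2\varepsilon+3\int_E\gamma_{u'}.\tag{3.6}$$

Choose for $u'$ a measurable selection of minimizers of $H(\zeta_u(x),\cdot)$. Then $\gamma_{u'}=0$, and (3.4), (3.6) give the first assertion. For arbitrary $u'$, the second assertion follows from the first one, (3.4), (3.5) and (2.4). □

**Remark 1** *Let $U=\{0,1\}$, let $u$ be optimal, and put $\sigma=H(\zeta_u,1)-H(\zeta_u,0)$. Reverse $u$ on $E=\{|\sigma|\le s\}\cap(I\times\Gamma)$. Then (3.3) and (2.4) give $|E|^2\le cs|E|$. Thus the measure condition $|\{|\sigma|\le s\}|\le cs$, a hypothesis of the kind used in [5] and [8], holds automatically on $(0,T')\times\Gamma$ for every $T'<T$.*

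**Lemma 4** *Let $u$ be $\varepsilon$-optimal and $\ell>0$ be small. Let $\Theta:\Sigma\to\Sigma$ be a Borel map with*

$$\varrho(\Theta x,x)\le C\ell,\qquad\int_\Sigma\gamma_u\circ\Theta\le C\int_\Sigma\gamma_u .$$

*Then, with $c$ independent of $u,\varepsilon,\ell$ and $\Theta$,*

$$\|u\circ\Theta-u\|^2_{L_1}+|F(u\circ\Theta)-F(u)|\le c\,\ell^{-\mu}(\ell^2+\varepsilon).\tag{3.7}$$

*Proof:* Put $u'=u\circ\Theta$ and $N=\|v\|_{-1/2}$. Divide $(0,T-\ell^2)$ into $J\le c|\log\ell|$ short intervals. We apply Lemma 3 on each of them and use boundedness on the remaining interval. This yields

$$\int_\Sigma\gamma_u\le c(J\varepsilon+\ell^2),\qquad N^2\le cJ\Big(J\varepsilon+\int_\Sigma\gamma_{u'}\Big)+c\ell^2.$$

The mixed second derivatives of $H$ are bounded for bounded $p$, and $H(\zeta_u(x'),u(x'))-H(\zeta_u(x'),u(x))\le\gamma_u(x')$. Therefore

$$\gamma(\zeta_u(x),u(x'))\le\gamma_u(x)+\gamma_u(x')+c\,|u(x)-u(x')|\,|\zeta_u(x)-\zeta_u(x')|.\tag{3.8}$$

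With $x'=\Theta x$, (2.1) and (2.4) give $\int_\Sigma\gamma_{u'}\le c(J\varepsilon+\ell^2+\ell^\beta N)$. Consequently $N^2\le cJ^2(\varepsilon+\ell^{2\beta})$. By Lemma 2 and (2.4), the left side of (3.7) is at most $cN^2+\int_\Sigma(\gamma_u+\gamma_{u'})$. It remains to take $\beta$ close to one. □

Lemma 4 applies in particular to *step functions*. Consider a finite Borel partition of $\Sigma$ into cells of parabolic diameter at most $C\ell$. In each cell of positive measure choose a point where $\gamma_u$ does not exceed its mean over the cell, and in the other cells choose any point. Let $\Theta$ map each cell to its chosen point. Then $u\circ\Theta$ is a $U$-valued step function satisfying (3.7).

**Remark 2** *For a fixed partition these step functions form a compact subset of $L_1$. Hence every minimizing sequence is relatively compact in $L_1$. Since $F$ is continuous in $L_1$ by Lemma 2, the set $\mathcal S$ of optimal controls is nonempty and compact.*

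**Lemma 5** *Let $u$ be $\varepsilon$-optimal, and let $f=q_u$ or $f=r_u$. Then, for $0<\ell\le1$,*

$$\sum_j\int_{\lambda_j+|\nu|\ge\ell^{-2}}|\hat f_j(\nu)|^2\,d\nu\le c\,\ell^{-\mu}(\ell+\sqrt\varepsilon).\tag{3.9}$$

*If $\varepsilon=0$, then $f\in Y^s$ for all $s<1/2$.*

*Proof:* We may assume that $\ell$ is small. Let $\Theta$ be a time shift by at most $\ell^2$, or a spatial shift by at most $\ell$ in a chart of $\Gamma$. Put $\Theta x=x$ where the shift is not defined. Since $U$ is bounded, Lemma 4 and (2.1) give

$$\|f\circ\Theta-f\|_0^2\le c\big(\|u\circ\Theta-u\|_{L_1}+\ell^{2\beta}\big)\le M:=c\,\ell^{-\mu}(\ell+\sqrt\varepsilon).$$

The extension by zero adds at most $c\ell^2$. Averaging Plancherel's formula over the time shifts bounds the contribution of $|\nu|\ge\ell^{-2}/2$ by $cM$. Spatial mollification in charts gives $\tilde f$ with

$$\|f-\tilde f\|_0^2+\ell^2\|\tilde f\|^2_{L_2(\mathbb R;H^1(\Gamma))}\le cM.$$

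This bounds the contribution of $\lambda_j\ge\ell^{-2}/2$. The last assertion follows by dyadic summation. □

## 4 Bounded variation of optimal controls

For $\varepsilon=0$, Lemma 4 gives almost one spatial derivative and almost half a time derivative in $L_1$. To go further we use a cancellation between the first and second order terms of (3.1), which occurs when a control is displaced along a flow.

Let $I$ be an open short interval and $\eta\in C_0^\infty(I)$. We consider the vector fields

$$\eta(t)\partial_t\qquad\text{and}\qquad\eta(t)X(\xi),$$

where $X$ is smooth on $\bar\Omega$ and tangent to $\Gamma$. Let $\Psi_s$ be the flow of such a field, and put $f^s=f\circ\Psi_{-s}$. The flow preserves $\Sigma$ and is the identity for $t\notin I$.

**Lemma 6** *For every $u\in U^{ad}$ and small $s$,*

$$|F(u^s)+F(u^{-s})-2F(u)|\le cs^2.$$

*In particular, $F(u^s)-F(u)\le cs^2$ if $u$ is $0$-optimal.*

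*Proof:* Put $w=w_u$, $p=p_u$ and $y_s=w_{u^s}\circ\Psi_s$. Change variables in the weak formulation, dividing the test function by the spatial Jacobian. Then $y_s(0)=w_o$ and

$$(y_s',e)_\Omega+a_s(t;y_s,e)=(b_s(x,y_s,u),e)_\Gamma\qquad\forall e\in H^1(\Omega).$$

The coefficients of the form $a_s$ are smooth in $(s,t,\xi)$, and $a_0=a$. For the spatial field, $a_s$ includes the term $-s\eta'(X\cdot\nabla y,e)_\Omega$. Further, $b_s(x,\cdot)=j_s(x)b(\Psi_sx,\cdot)$ with a smooth factor $j_s$ and $j_0=1$.

Likewise $F(u^s)=\mathcal F_s(y_s)$, where the integrands of $\mathcal F_s$ are of class $C^2$ in $(s,y)$ and the terminal term is unchanged. In these transformed expressions the control $u$ is no longer displaced.

The energy estimate gives $y_s-w=O(s)$ in $L_2(0,T;H^1(\Omega))\cap C([0,T];L_2(\Omega))$. Define

$$\mathcal L_s(y)=\mathcal F_s(y)-\int_0^T\big\{(y',p)_\Omega+a_s(t;y,p)-(b_s(x,y,u),p)_\Gamma\big\}\,dt.$$

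Since $p$ is bounded,

$$F(u^s)=\mathcal L_s(y_s)=\mathcal L_s(w)+\mathcal L_s'(w)(y_s-w)+O(s^2).$$

By (1.3), $\mathcal L_0'(w)(y_s-w)=0$. The functional $\mathcal L_s'(w)-\mathcal L_0'(w)$ has norm $O(s)$ on $L_2(0,T;H^1(\Omega))$. Thus $F(u^s)=\mathcal L_s(w)+O(s^2)$, and $s\mapsto\mathcal L_s(w)$ is of class $C^2$. This proves the first assertion. The second follows from $F(u^{-s})\ge F(u)$. □

The next lemma is the main step. It bounds the displacement of the control by a negative norm of the displacement of the flux.

**Lemma 7** *Let $u$ be $0$-optimal, $\zeta=\zeta_u$, $q=q_u$, $0<\alpha\le1/4$ and $t_0\in(0,T)$. If $I$ is a sufficiently small interval around $t_0$, then for each of the above flows and small $s$,*

$$\|u^s-u\|_{L_1}\le c\big(|s|+\|\zeta^s-\zeta\|_0+\|q^s-q\|_{\alpha-1}\big).\tag{4.1}$$

*Proof:* We use the notation of section 3 with $u'=u^s$, and put $e=|\zeta^s-\zeta|$. Lemma 3 gives $\gamma_u=0$ almost everywhere. Hence (3.8) and (A1) imply

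$$v\le ce\quad\text{a.e. on }G^0.\tag{4.2}$$

Define the nonnegative functions $f=1_{G^+}[b]$ and $g=-1_{G^-}[b]$. They vanish outside $I\times\Gamma$. From (3.2), (4.2) and $|[b]-(q^s-q)|\le ce$ we get

$$v\le c(f+g+e),\qquad|f-g-(q^s-q)|\le ce.\tag{4.3}$$

Put $E=G^+$ and $E'=\Sigma\setminus E$, and apply Lemma 2 to $u_E$, $u_{E'}$ and $u^s$. The first order terms are additive. Therefore

$$\begin{aligned}0&\le F(u_E)+F(u_{E'})-2F(u)\\&\le F(u^s)-F(u)-\langle1_E[H_w],K1_{E'}[b]\rangle-\langle1_{E'}[H_w],K1_E[b]\rangle+cR(v).\end{aligned}$$

We split $E'$ into $G^-$ and $G^0$. By (3.2), the contribution of $G^-$ to the sum of the two inner products is at least a positive multiple of $\langle f,(K+K^*)g\rangle$. By (4.2), the contribution of $G^0$ has modulus at most $cR(v)^{1/2}\|e\|_0$. With Lemma 6 we arrive at

$$\langle f,(K+K^*)g\rangle\le c_\eta s^2+c\|e\|_0^2+cR(v),\tag{4.4}$$

where only $c_\eta$ depends on the interval and the vector field.

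Now we use the identity

$$B_\alpha(f+g,f+g)=B_\alpha(f-g,f-g)+4B_\alpha(f,g).$$

The first term on the right is estimated by (2.3) and (4.3), and the second by (2.5) and (4.4). Using (2.6) for $R(v)$, we find

$$B_\alpha(v,v)\le c_\eta s^2+c\|e\|_0^2+c\|q^s-q\|^2_{\alpha-1}+c\,|I|^{1/2-\alpha}d^{-1/2}B_\alpha(v,v),$$

with $d=T-\sup I$. For a sufficiently small interval around $t_0$, the last term is absorbed by the left side. Then (2.3) and (2.4) give (4.1). □

**Theorem 1** *Assume (A), and let $u$ be locally optimal for (P) in the sense of $L_1(\Sigma)$. Then $u(t,\cdot)\in BV(\Gamma)$ for almost every $t$. For every compact interval $I_0\subset(0,T)$,*

$$\int_{I_0}|D_\Gamma u(t,\cdot)|(\Gamma)\,dt<\infty,\tag{4.5}$$

*and for every $\mu>0$ and all small $s$,*

$$\int_{I_0}\int_\Gamma|u(t+s,\xi)-u(t,\xi)|\,dS_\xi dt\le c|s|^{1-\mu}.\tag{4.6}$$

*Proof:* We decrease $\delta_0$ so that $u$ is $0$-optimal. It suffices to argue near each $t_0\in(0,T)$, with $\eta=1$ near $t_0$. For a smooth flow, interpolation gives

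$$\|f^s-f\|_{H^{-\theta'}}\le c|s|^{\theta+\theta'}\|f\|_{H^\theta},\qquad\theta,\theta'\ge0,\quad\theta+\theta'\le1.\tag{4.7}$$

We use this either in the spatial variable or in time.

*Spatial flows.* Take $\alpha=1/4$. By (F2) and (F3), the traces of $w_u$ and $p_u$ belong to $L_2(0,T;H^1(\Gamma))$. Hence $\|\zeta^s-\zeta\|_0\le c|s|$. By Lemma 5, $q\in L_2(0,T;H^{1/4}(\Gamma))$, so that

$$\|q^s-q\|_{-3/4}\le c\|q^s-q\|_{L_2(0,T;H^{-3/4}(\Gamma))}\le c|s|.$$

Lemma 7 yields $\|u^s-u\|_{L_1}\le c|s|$. Apply this to finitely many fields $X$ spanning the tangent spaces of $\Gamma$. Lower semicontinuity of the variation and Fatou's lemma give (4.5).

*Time flows.* Fix a small $\alpha>0$ and write $\mathcal H^\theta=H^\theta_{loc}(0,T;L_2(\Gamma))$. By (F2) and (F3), $\zeta\in\mathcal H^{1/2}$. Suppose that $u\in\mathcal H^\theta$ for some $0\le\theta<1/2$. This is true for $\theta=0$.

Then $q_u,r_u\in\mathcal H^\theta$, being Lipschitz functions of $(\zeta,u)$. By (F2) and the smoothness of $k$ for $t>0$, the functions $Kq_u$ and $K^*r_u$ belong to $\mathcal H^{\theta+1/2}$. The other parts of $w_u$ and $p_u$ solve homogeneous Neumann problems with bounded sources. Locally in $(0,T)$ they are Hölder continuous in time with every exponent below one. Thus $\zeta\in\mathcal H^{\theta+1/2}$, and (4.1), (4.7) give

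$$\|u^s-u\|_{L_1}\le c|s|^{\theta+(1-\alpha)/2}.\tag{4.8}$$

As $u$ is bounded, the same bound holds for $\|u^s-u\|_0^2$. Hence $u\in\mathcal H^{\theta'}$ for all $\theta'<\theta/2+(1-\alpha)/4$. Finitely many repetitions bring $\theta$ as close to $(1-\alpha)/2$ as we wish. The exponent in (4.8) then approaches $1-\alpha$, which proves (4.6). □

**Remark 3** *If $U$ is finite, (4.5) shows that for almost every $t$ the sets $\{u(t,\cdot)=u_i\}$ have finite perimeter in $\Gamma$. Their reduced boundaries are therefore $(n-2)$-rectifiable. A nonconstant function with finitely many values on a connected $\Gamma$ is not in $W^{1,1}$, so $BV$ cannot be replaced by $W^{1,1}$.*

## 5 The Ritz–Galerkin approximation

Let $V_h\subset H^1(\Omega)$, $0<h\le1$, be finite-dimensional spaces, and let $P_h$ be the $L_2$-projector onto $V_h$. As in [19], we require

$$\|y-P_hy\|_{0,\Omega}+h\|y-P_hy\|_{1,\Omega}\le ch^s\|y\|_{s,\Omega},\qquad1\le s\le2.\tag{5.1}$$

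For $u\in U^{ad}$, the discrete state $w_h:[0,T]\to V_h$ is defined by

$$(w_h',e)_\Omega+a(w_h,e)=(b(\cdot,w_h,u),e)_\Gamma\quad\forall e\in V_h,\qquad w_h(0)=P_hw_o.\tag{5.2}$$

Inserting $w_h$ into (1.1) defines $F_h(u)$.

Let $U_h^{ad}\subset U^{ad}$ contain all $U$-valued step functions on some finite Borel partition of $\Sigma$ into cells of parabolic diameter at most $Ch$. This covers piecewise constant controls with time step $h^2$, and also the choice $U^{ad}_h=U^{ad}$. The *approximate control problem* is

$$(P_h)\qquad F_h(u)=\min!,\qquad u\in U_h^{ad},$$

and its infimum is $F_h^*$.

We extend $P_h$ to $H^1(\Omega)^*$ by duality and put $\mathcal E(y)=\|y-P_hy\|_{W(0,T)}$.

**Lemma 8** *For all $u\in U^{ad}$,*

$$|F_h(u)-F(u)|\le c\big(\mathcal E(w_u)^2+\mathcal E(p_u)^2\big).$$

*Proof:* Put $w=w_u$, $p=p_u$ and $z=w_h-w$. The residual

$$\operatorname{Res}(y)=\int_0^T\big\{(z',y)_\Omega+a(z,y)-(b(\cdot,w_h,u)-b(\cdot,w,u),y)_\Gamma\big\}\,dt$$

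vanishes for $y\in L_2(0,T;V_h)$. Test with $w_h-P_hw$ on $(0,t)$. The trace inequality and Gronwall's lemma give

$$\|z\|_{C([0,T];L_2(\Omega))}+\|z\|_{L_2(0,T;H^1(\Omega))}\le c\,\mathcal E(w).$$

A Taylor expansion and (1.3) now show that

$$F_h(u)-F(u)=(z(0),p(0))_\Omega+\operatorname{Res}(p)+O(\mathcal E(w)^2).$$

In the first two terms we may replace $p$ by $p-P_hp$. Moreover,

$$(z',p-P_hp)_\Omega=-((w-P_hw)',p-P_hp)_\Omega.$$

Both terms are therefore bounded by $c\,\mathcal E(w)\mathcal E(p)$. □

**Lemma 9** *If $u$ is $\varepsilon$-optimal, then*

$$|F_h(u)-F(u)|\le c\,h^{-\mu}\big(h^2+h\sqrt\varepsilon\,\big).\tag{5.3}$$

*Proof:* By (5.1), $\mathcal E(y)\le ch\|y\|_{H^{2,1}(Q)}$. We claim that

$$\mathcal E(Lg)\le ch\|g\|_{1/2},\qquad\mathcal E(Lg)\le ch^{1/2-\mu}\|g\|_0.\tag{5.4}$$

The first inequality follows from (F1). So does the bound for the $L_2(0,T;H^1(\Omega))$-part of the second. For the time derivative, let $y=Lg$ and $e\in H^1(\Omega)$. At almost every time,

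$$\begin{aligned}|((y-P_hy)',e)_\Omega|&=|(g,e-P_he)_\Gamma-a(y,e-P_he)|\\&\le c\big(\|g\|_{L_2(\Gamma)}+\|y\|_{3/2-\mu,\Omega}\big)\|e-P_he\|_{1/2+\mu,\Omega}.\end{aligned}$$

The last factor is at most $ch^{1/2-\mu}\|e\|_{1,\Omega}$. This proves (5.4).

Write $q_u=q_1+q_2$, where $q_1$ contains the frequencies with $\lambda_j+|\nu|<h^{-2}$. Lemma 5, summed over dyadic $\ell\ge h$, gives

$$\|q_1\|^2_{1/2}\le ch^{-\mu}\big(1+\sqrt\varepsilon/h\big),\qquad\|q_2\|_0^2\le ch^{-\mu}\big(h+\sqrt\varepsilon\big).$$

By (F3) and (5.4), after renaming $\mu$, we obtain $\mathcal E(w_u)^2\le ch^{-\mu}(h^2+h\sqrt\varepsilon)$. The same argument with $r_u$ applies to $p_u$. Lemma 8 completes the proof. □

## 6 Convergence of approximating controls

The discretization error in (5.3) depends on the suboptimality of the control. The suboptimality of a discrete solution is in turn bounded by the discretization error. Combining these two facts gives the main approximation result.

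**Theorem 2** *Assume (A), and let $V_h$ and $U_h^{ad}$ be as in section 5. Let $u_h\in U_h^{ad}$ satisfy $F_h(u_h)\le F_h^*+h^2$. Then for every $\mu>0$ there is $c$, independent of $h$ and of the choice of $u_h$, such that*

$$|F_h^*-F^*|\le c\,h^{2-\mu},\qquad0\le F(u_h)-F^*\le c\,h^{2-\mu}.\tag{6.1}$$

*Moreover, the distance from $u_h$ to the set $\mathcal S$ of optimal controls tends to zero in every $L_r(\Sigma)$, $1\le r<\infty$.*

*Proof:* It suffices to consider small $h$. Choose $u$ with $F(u)\le F^*+h^2$. Lemma 4 with $\ell=h$ provides a step function $u'\in U_h^{ad}$ with $F(u')\le F^*+ch^{2-\mu}$. Lemma 9 applies to $u'$. After renaming $\mu$ it yields

$$F_h^*\le F_h(u')\le F^*+ch^{2-\mu}.\tag{6.2}$$

Now put $\varepsilon=F(u_h)-F^*\ge0$. Then $u_h$ is $\varepsilon$-optimal for the exact problem. By Lemma 9 and (6.2),

$$\varepsilon\le F_h(u_h)-F^*+ch^{-\mu}(h^2+h\sqrt\varepsilon)\le ch^{2-\mu}+ch^{1-\mu}\sqrt\varepsilon.$$

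Hence $\varepsilon\le ch^{2-2\mu}$. Inserting this into (5.3), we find

$$F_h^*\ge F_h(u_h)-h^2\ge F^*-ch^{2-2\mu}.$$

Since $\mu$ is arbitrary, (6.1) follows. The last assertion follows from Remark 2 and the boundedness of $U$. □

The theorem does not require $(P_h)$ to have a solution. Any growth condition now turns (6.1) into an error estimate for the controls.

**Corollary 1** *In addition, let $u^o$ be the only optimal control, and suppose that for some $\delta>0$*

$$F(u)\ge F^*+\delta\|u-u^o\|^2_{L_1}\tag{6.3}$$

*for all admissible $u$ in an $L_1$-neighbourhood of $u^o$. Then, for small $h$,*

$$\|u_h-u^o\|_{L_1}\le ch^{1-\mu},\qquad\|u_h-u^o\|_{L_2}\le ch^{1/2-\mu}.$$

*Furthermore, $u^o\in BV_{loc}(\Sigma)$ jointly in space and time.*

*Proof:* By Theorem 2, $u_h$ lies in the neighbourhood for small $h$. The estimates follow from (6.1), (6.3) and the boundedness of $U$. Lemma 6 and (6.3) give $\|(u^o)^s-u^o\|_{L_1}\le c|s|$ for both types of flows, which proves the last assertion. □

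## 7 Discussion of the assumptions

**(i) Verification of (A).** If $U$ is convex and $H$ is uniformly strongly convex in $u$, then (A1) holds for all pairs.

At two minimizers $u,u'$ of $H(\zeta,\cdot)$ the adjoint variable can be eliminated. With brackets denoting differences between $u'$ and $u$, we have $[\chi]+p[b]=0$. Hence

$$[b][H_w]=\omega:=[b][\chi_w]-[\chi][b_w].$$

**Lemma 10** *Suppose that $\omega<0$ for any two distinct minimizers of $H(\zeta,\cdot)$, $\zeta\in Z$. Then (A) holds if $U$ is finite. It also holds if $U$ is an interval and every minimizer satisfies one of the conditions*

$$H_u\ne0,\qquad H_{uu}>0,\qquad b_uH_{wu}<0.$$

*Proof:* Otherwise there are $\zeta_j\to\zeta$, $u_j\to u$ and $u_j'\to u'$, with $u_j\ne u'_j$, which violate both inequalities for $\kappa=1/j$. Then $u$ and $u'$ minimize $H(\zeta,\cdot)$. If $u\neq u'$, we obtain $\omega\ge0$, a contradiction.

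If $u=u'$, we are in the case of an interval. The failure of (A2) gives $b_uH_{wu}\ge0$. At $\zeta_j$, both

$$|H(u_j)-H(u_j')|\qquad\text{and}\qquad H(u_j)+H(u_j')-2H\big(\tfrac12(u_j+u_j')\big)$$

are at most $|u_j-u_j'|^2/j$. Hence $H_u=0$ and $H_{uu}\le0$, again a contradiction. □

We give two nonconvex examples. In both, $\phi$ and $\psi$ are arbitrary, so tracking terms are allowed. The data are understood to be cut off outside the range of the states and controls.

*Switchable insulation.* Let $U=\{0,1\}$ or $U=[0,1]$, $b=u(w_e-w)$ and $\chi=\chi_0(t,\xi,w)+\pi(1-u)$, where $\pi>0$ is the price of insulation. Then $\omega=-\pi(u-u')^2$, and $b_uH_{wu}=-\pi$ wherever $H_u=0$. Lemma 10 applies.

*Arbitrary control costs.* Let $U\subset\mathbb R$, $b=b_0(t,\xi,w)+u$ and

$$\chi=\chi_0(t,\xi,w)+\chi_1(t,\xi,u)-\pi wu,\qquad\pi>0.$$

Then (A2) holds for all pairs, whatever the shape of $\chi_1$.

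**(ii) The growth condition (6.3).** For the following class, the hypotheses of Corollary 1 hold for almost every price. The proof uses submodularity in the sense of TOPKIS [18].

**Lemma 11** *Let $U\subset\mathbb R$, $b=u$ and $\chi=\chi_1(t,\xi,u)+(\lambda-w)u$. Let $\phi$ and $\psi$ be concave in $w$ on an interval containing all values of the states. Then for almost every $\lambda\in\mathbb R$ the optimal control is unique and satisfies (6.3) for all $u\in U^{ad}$.*

*Proof:* Write $F_\lambda=F_0+\lambda M$ with $M(u)=\int_\Sigma u$. The positivity of $L$ and the concavity of $\phi,\psi$ imply

$$F_\lambda(\max\{u,u'\})+F_\lambda(\min\{u,u'\})\le F_\lambda(u)+F_\lambda(u').\tag{7.1}$$

The optimal value $F^*(\lambda)$ is concave and Lipschitz. It is twice differentiable at almost every $\lambda$; see ROCKAFELLAR and WETS [17]. At such a point there are $M_0$ and $C>0$ with

$$F^*(\lambda)+sM_0-Cs^2\le F^*(\lambda+s)\le F_\lambda(u)+sM(u)$$

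for all $s\in\mathbb R$ and $u\in U^{ad}$. Optimizing in $s$ gives

$$F_\lambda(u)-F^*(\lambda)\ge\frac{(M(u)-M_0)^2}{4C}.$$

In particular, $M(u^o)=M_0$ for an optimal control $u^o$. Apply the last inequality to $\max\{u,u^o\}$ and $\min\{u,u^o\}$. By (7.1),

$$F_\lambda(u)-F^*(\lambda)\ge\frac{\|(u-u^o)^+\|_{L_1}^2+\|(u-u^o)^-\|_{L_1}^2}{4C}\ge\frac{\|u-u^o\|_{L_1}^2}{8C}.\qquad\square$$

Jumps do occur in this class. Let $\Gamma$ be connected, $U=[-2,2]$ and $\chi_1=(u^2-1)^2+f(\xi)u$. Every minimizer of $H$ satisfies $|u|\ge1$, and the bounds for $w_u,p_u$ do not depend on $f$. If $f+\lambda$ takes sufficiently large values of both signs, so that the optimal control changes sign along $\Gamma$, this control has a spatial jump at almost every time.

**(iii) The sign in (A2) cannot be reversed.** Take $U=\{-1,1\}$, $b=u$, $\chi=wu$ and $\phi=\psi=w_o=0$. Then $F(u)=\langle u,Ku\rangle\ge c\|u\|^2_{-1/2}$, by the energy identity and the trace theory in [7]. Rapidly oscillating controls show that $F^*=0$, so no optimal control exists.

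On a regular grid with steps $h$ in space and $h^2$ in time, every admissible step function satisfies $\|u\|_{1/4}\le ch^{-1/4}$. The interpolation inequality $\|u\|_0\le\|u\|_{-1/2}^{1/3}\|u\|_{1/4}^{2/3}$ then gives $F(u)-F^*\ge ch$. Thus the second estimate in (6.1) fails for this problem.

**(iv) What is not covered.** The proofs change a control freely on a short time interval. They therefore do not apply to active state constraints, which are admitted in [19]. Without (6.3), we have not reached the exponent one in (4.6), and we have no rate for the controls themselves. The bound (4.5) is proved only away from $t=0$ and $t=T$.
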